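# A Short Convergence Proof for High-Order Leader-Follower Tracking with First-State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Followers that measure only their first state must estimate everything else they need to track a leader. Yan, Yang and Fang proposed observer-based controllers for this setting, with a convergence theorem for linear agents and another for nonlinear agents. We derive both from one scalar differential inequality, without Barbalat's lemma, input-to-state stability theory or a preliminary boundedness argument. We assume that the leader can reach every follower and that its input has a bounded derivative. The gains must satisfy Hurwitz conditions in the linear case, and Lyapunov conditions with sufficiently small Lipschitz constants in the nonlinear case. For third-order agents we recover the original statements unchanged. For higher orders, the original error equations omit some gain factors, and a fourth-order example shows that the statements fail as printed. We prove them for every order with these factors restored.

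**Keywords:** leader-follower tracking; multi-agent systems; distributed observer; adaptive gain; high-order dynamics

## 1 Introduction

Leader-follower tracking is a basic task for a multi-agent system (MAS): a group of followers must reproduce the motion of a leader using only local communication. The task is harder when the agents have high-order dynamics and few sensors, because most of the state must then be reconstructed online.

High-order consensus and tracking were studied in [2], and distributed observers for the leader's state in [3]. The work [4] handles a leader with a bounded unknown input by discontinuous control with adaptive gains. In [5,6], an adaptive signum observer lets the followers estimate the leader's input itself. Yan, Yang and Fang [1] combine that observer with two chains of state observers, obtaining tracking controllers for agents of order $l\ge3$ that measure only their first state.

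The proofs of convergence for this input observer that we know [1,5,6] share one route. They form a Lyapunov function of the error and the adaptive gains, and use it to bound the error, the gains and the derivative of the error. They then establish uniform continuity and invoke Barbalat's lemma. In [1], the signum term is treated by set-valued Lie derivatives, and the remaining errors by input-to-state stability (ISS) theory.

This paper makes two contributions. First, we replace that route by a single observation. The input estimation error can be driven upward only by a follower whose gain is below the bound $w$ on the derivative of the leader's input. Any such push raises that gain, and a nondecreasing gain can climb to $w$ only once. The error therefore satisfies $\dot W\le-aW+g$ with $g$ integrable, which forces $W\to0$. The same inequality handles every other error, under Hurwitz conditions for linear agents and a smallness condition for Lipschitz nonlinearities. Second, we correct the error equations of [1] for $l\ge4$. Remarks 1 and 3 explain how our theorems contain those of [1], and Section 5 shows that the correction is necessary.

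Our argument is related to two lines of research. 1) Variants of Barbalat's lemma [7–9] simplify or weaken the regularity that must be checked before an integrable signal is known to vanish. We use instead the classical fact that a stable first-order filter maps integrable inputs to vanishing outputs [10], together with a standard perturbation estimate [11]. Both are proved below, and neither is new. 2) Exploiting the monotonicity of a gain is familiar from high-gain adaptive control [12]. Our $W$ is the error part of the Lyapunov function in [1,5], and our bound on $\int g$ is a truncated form of its gain part. The simplification comes from separating the two parts and truncating the second.

Section 2 fixes the notation. Sections 3 and 4 treat linear and nonlinear agents, respectively. Section 5 works out an example, and Section 6 concludes.

## 2 Notation

The leader is node $0$ and the followers are nodes $1,\dots,N$. The follower graph is undirected, except in Remark 4, with weights $a_{ij}\ge0$ and Laplacian $L$. Let $B=\mathrm{diag}(b_1,\dots,b_N)$, where $b_i>0$ if follower $i$ hears the leader and $b_i=0$ otherwise. Put $H=L+B$, so that $H\mathbf 1=B\mathbf 1$.

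As in the proofs of [1], we assume throughout that **every follower is reachable from the leader**. Then
$$\xi^\top H\xi=\tfrac12\sum_{i,j}a_{ij}(\xi_i-\xi_j)^2+\sum_i b_i\xi_i^2$$
vanishes only at $\xi=0$, so $H$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$.

We use the Euclidean and spectral norms and write $s_+=\max\{s,0\}$. For $v\in\mathbb R^N$, $Ev$ is the block vector with last block $v$ and all other blocks zero. A signal **decays** if it is square integrable on $[0,\infty)$ and tends to zero.

A solution is a locally absolutely continuous function satisfying the equations almost everywhere, where $\operatorname{sgn}0$ may take any value in $[-1,1]$. This includes all Filippov solutions. The closed loops below have upper semicontinuous right-hand sides with nonempty compact convex values and at most linear growth in the state. Hence solutions exist from every initial state and extend to $[0,\infty)$ [13, §7]. Differential inequalities are meant almost everywhere.

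## 3 Tracking with Linear High-Order Dynamics

We first recall the problem and the algorithm of [1], and then prove convergence.

### 3.1 Problem Formulation

For $l\ge3$ and $i=0,1,\dots,N$, agent $i$ obeys
$$\dot x_{i,m}=x_{i,m+1}\quad(1\le m<l),\qquad \dot x_{i,l}=u_i. \tag{1}$$
Of its states, only $x_{i,1}$ is measured. The goal is $x_{i,m}-x_{0,m}\to0$ for all $i$ and $m$.

We stack the followers' states and inputs as $x_m,u\in\mathbb R^N$. The vectors $\hat x_m,\hat x_{0,m},\hat u_0\in\mathbb R^N$ collect the followers' estimates of their own states, the leader's states and the leader's input. It is convenient to set
$$\hat x_1=x_1,\qquad \hat x_{l+1}=u,\qquad \hat x_{0,l+1}=\hat u_0 .$$

### 3.2 The Algorithm

In stacked form, the controller of [1] is
$$u=-k_1H(x_1-x_{0,1}\mathbf 1)-\sum_{m=2}^lk_m(\hat x_m-\hat x_{0,m})+\hat u_0. \tag{2}$$
With $y=H(\hat u_0-u_0\mathbf 1)$, the input observer is
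$$\dot{\hat u}_{0,i}=-y_i-d_i\operatorname{sgn}y_i,\qquad \dot d_i=\tau_i|y_i|, \tag{3}$$
where $\tau_i>0$ and $d_i(0)$ is arbitrary. The leader's states are estimated by
$$\begin{aligned}
\dot z_{0,2}&=-c_2H\hat x_{0,2}+\hat x_{0,3}, & \hat x_{0,2}&=z_{0,2}+c_2x_{0,1}B\mathbf 1,\\
\dot z_{0,m}&=-c_m\hat x_{0,m}+\hat x_{0,m+1}, & \hat x_{0,m}&=z_{0,m}+c_m\hat x_{0,m-1}\quad(3\le m\le l),
\end{aligned}\tag{4}$$
and the followers' own states by
$$\dot z_m=-r_m\hat x_m+\hat x_{m+1},\qquad \hat x_m=z_m+r_m\hat x_{m-1}\quad(2\le m\le l). \tag{5}$$
Here $c_m$ is the gain called $c_{0,m}$ in [1]. Substituting the output equations into the differential equations gives the form printed there.

### 3.3 Convergence Analysis

**Assumption 1.** $u_0\in\mathcal C^1$ and $|\dot u_0|\le w$ for some finite $w$, which the followers need not know.

Define the errors
$$e_u=\hat u_0-u_0\mathbf 1,\quad e_{0x,m}=\hat x_{0,m}-x_{0,m}\mathbf 1,\quad e_{x,m}=\hat x_m-x_m,\quad e_m=x_m-x_{0,m}\mathbf 1 .$$
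Stack them as $e_{0x}=(e_{0x,m})_{m=2}^l$, $e_x=(e_{x,m})_{m=2}^l$ and $e=(e_m)_{m=1}^l$. By (3),
$$\dot e_{u,i}=-y_i-d_i\operatorname{sgn}y_i-\dot u_0,\qquad y=He_u. \tag{6}$$

For the state observers, introduce the residuals $\nu_{0,m}=\dot{\hat x}_{0,m}-\hat x_{0,m+1}$ and $\nu_m=\dot{\hat x}_m-\hat x_{m+1}$. Differentiating the output equations in (4) and (5) gives
$$\begin{aligned}
\nu_{0,2}&=-c_2He_{0x,2}, & \nu_{0,m}&=c_m\nu_{0,m-1}\quad(m\ge3),\\
\nu_1&=-e_{x,2}, & \nu_m&=r_m\nu_{m-1}\quad(m\ge2).
\end{aligned}\tag{7}$$
Thus $\nu_{0,m}=-\gamma_mHe_{0x,2}$ and $\nu_m=-\kappa_me_{x,2}$ for $m\ge 2$, where
$$\gamma_m=c_2c_3\cdots c_m,\qquad \kappa_m=r_2r_3\cdots r_m. \tag{8}$$
Subtracting (1) and using (2), we obtain
$$\dot e_{0x}=F_1e_{0x}+Ee_u,\qquad \dot e_x=F_2e_x,\qquad \dot e=F_3e+Ev, \tag{9}$$
where $v=e_u+\sum_{m=2}^lk_m(e_{0x,m}-e_{x,m})$ and
$$F_1=\begin{bmatrix}-\gamma_2H&I&&\\ \vdots&&\ddots&\\ -\gamma_{l-1}H&&&I\\ -\gamma_lH&0&\cdots&0\end{bmatrix},\qquad
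F_3=\begin{bmatrix}0&I&&\\ \vdots&&\ddots&\\ 0&&&I\\ -k_1H&-k_2I&\cdots&-k_lI\end{bmatrix}.$$
The matrix $F_2$ is $F_1$ with each $\gamma_mH$ replaced by $\kappa_mI$.

The analysis uses one elementary lemma and its immediate consequence.

**Lemma 1.** Let $W\ge0$ be locally absolutely continuous with $\dot W\le-aW+g$, where $a>0$ and $g\ge0$ is integrable on $[0,\infty)$. Then $W$ is integrable and tends to zero.

**Proof:** The function $W(t)+a\int_0^tW+\int_t^\infty g$ is nonnegative and nonincreasing, so it has a finite limit. Hence $W$ is integrable, and $W$ has a limit because the other two terms do. Integrability forces that limit to be zero. •

**Lemma 2.** Let $\dot\xi=F\xi+\phi+p$, where $\|\phi(t)\|\le\varrho\|\xi(t)\|$ and $p$ is square integrable. If $F^\top Q+QF=-\eta I$ with $Q>0$ and $2\varrho\|Q\|<\eta$, then $\xi$ decays.

**Proof:** Put $\sigma=\eta-2\varrho\|Q\|>0$ and $W=\xi^\top Q\xi$. By Young's inequality,
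$$\dot W\le-\sigma\|\xi\|^2+2\|Q\|\|\xi\|\|p\|\le-\frac{\sigma}{2\|Q\|}W+\frac{2\|Q\|^2}{\sigma}\|p\|^2 .$$
Apply Lemma 1. •

If $\phi=0$, Lemma 2 applies to every Hurwitz matrix $F$, since $F^\top Q+QF=-I$ then has a positive definite solution.

**Theorem 1.** Let every follower be reachable from the leader, let Assumption 1 holds, and apply (2)–(5) to (1). Along every solution:

(a) $e_u$ decays.

(b) $e_{0x}$ decays if the following polynomials are Hurwitz:
$$s^{l-1}+\lambda_i\sum_{m=2}^l\gamma_ms^{l-m},\qquad i=1,\dots,N. \tag{10}$$

(c) $e_x$ decays if the following polynomial is Hurwitz:
$$s^{l-1}+\sum_{m=2}^l\kappa_ms^{l-m}. \tag{11}$$

(d) $e$ decays if (10), (11) and the following polynomials are Hurwitz:
$$s^l+\sum_{m=2}^lk_ms^{m-1}+k_1\lambda_i,\qquad i=1,\dots,N. \tag{12}$$

**Proof:** Let $W=\frac12e_u^\top He_u$ and $g=\sum_i(w-d_i)_+|y_i|$. We have $\|y\|^2\ge2\lambda_1W$, and $y_i\operatorname{sgn}y_i=|y_i|$ whatever value is given to $\operatorname{sgn}0$. So (6) yields
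$$\dot W=y^\top\dot e_u\le-\|y\|^2+\sum_i(w-d_i)|y_i|\le-2\lambda_1W+g. \tag{13}$$
Since $|y_i|=\dot d_i/\tau_i$, a change of variable gives, for every $T$,
$$\int_0^Tg=\sum_i\frac1{\tau_i}\int_{d_i(0)}^{d_i(T)}(w-s)_+\,ds\le\sum_i\frac{(w-d_i(0))_+^2}{2\tau_i}. \tag{14}$$
Lemma 1 now proves (a).

Diagonalizing $H$ in every block splits $F_1$, $F_2$ and $F_3$ into companion matrices with characteristic polynomials (10), (11) and (12), respectively. Apply Lemma 2 with $\phi=0$ to the three equations in (9), in order. The first has a square integrable input by (a), the second has no input, and the third has a square integrable input by (a)–(c). This proves (b)–(d). •

**Remark 1.** The error equations in [1] are (9) with
$$\gamma_m=c_2c_m,\qquad \kappa_m=r_2r_m\qquad(m\ge3) \tag{15}$$
in place of (8). With these coefficients, (10)–(12) are exactly the polynomials in [1, Theorem 1]. Our proof uses only (3), (6) and (9), for arbitrary $\gamma_m$ and $\kappa_m$. It therefore proves that theorem verbatim, for every $l$, for the error equations analyzed in [1].

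For $l=3$, (8) and (15) coincide. For $l\ge4$ they generally differ, and the observers obey (8). To realize (15), run the same observers with $c_m/c_{m-1}$ and $r_m/r_{m-1}$ in place of $c_m$ and $r_m$ for $m\ge4$. The denominators are nonzero because a monic real Hurwitz polynomial has positive coefficients. Every design admitted by [1] thus converges after this substitution. Without it, convergence can fail (Section 5).

**Remark 2.** Estimate (14) holds whether or not $d_i$ is bounded. This is why no bound on $d_i$, $e_u$ or $\dot e_u$ has to be established first. If every $d_i(0)\ge w$, then $g=0$, and (13) gives exponential convergence of $e_u$.

## 4 Tracking with Nonlinear High-Order Dynamics

The same two lemmas cover the nonlinear design of [1]. The agents now obey
$$\dot x_{i,m}=x_{i,m+1}+f_m(x_{i,1},\dots,x_{i,m}),\qquad 1\le m\le l, \tag{16}$$
where $x_{i,l+1}=u_i$. Applying $f_m$ follower by follower, write
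$$\begin{aligned}
\psi_m&=f_m(x_1,\dots,x_m), & \psi_{0,m}&=f_m(x_{0,1},\dots,x_{0,m})\mathbf 1,\\
\hat\psi_m&=f_m(\hat x_1,\dots,\hat x_m), & \hat\psi_{0,m}&=f_m(\hat x_{0,1},\dots,\hat x_{0,m}).
\end{aligned}$$
The controller is
$$u=-\sum_{m=1}^lk_m(\hat x_m-\hat x_{0,m})+\hat u_0. \tag{17}$$
The input observer (3) and the output equations in (4)–(5) are unchanged, while the state observers evolve by
$$\begin{aligned}
\dot{\hat x}_{0,1}&=-c_1H(\hat x_{0,1}-x_{0,1}\mathbf 1)+\hat x_{0,2}+\hat\psi_{0,1},\\
\dot z_{0,2}&=-c_2H\hat x_{0,2}+\hat x_{0,3}+\hat\psi_{0,2}-c_2B\psi_{0,1},\\
\dot z_{0,m}&=-c_m\hat x_{0,m}+\hat x_{0,m+1}+\hat\psi_{0,m}-c_m\hat\psi_{0,m-1}\quad(3\le m\le l),\\
\dot z_m&=-r_m\hat x_m+\hat x_{m+1}+\hat\psi_m-r_m\hat\psi_{m-1}\quad(2\le m\le l).
\end{aligned}\tag{18}$$

**Assumption 2.** Each $f_m$ is globally Lipschitz with constant $\rho_m\ge0$.

Put $\varrho_1=\big(\sum_{m=1}^l\rho_m^2\big)^{1/2}$ and $\varrho_2=\big(\sum_{m=2}^l\rho_m^2\big)^{1/2}$. Let $\bar e_{0x}=(e_{0x,m})_{m=1}^l$ and
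$$F_4=\begin{bmatrix}-c_1H&[\,I\ \ 0\ \cdots\ 0\,]\\0&F_1\end{bmatrix}.$$
Let $F_6$ be $F_3$ with $H$ replaced by $I$. These matrices are named as in [1].

**Theorem 2.** Let every follower be reachable from the leader, let Assumptions 1 and 2 hold, and apply (3), (17) and (18) to (16). Suppose that $Q_j>0$ and $\eta_j>0$, $j=1,2,3$, satisfy
$$\begin{aligned}
F_4^\top Q_1+Q_1F_4&=-\eta_1I, & 2\varrho_1\|Q_1\|&<\eta_1,\\
F_2^\top Q_2+Q_2F_2&=-\eta_2I, & 2\varrho_2\|Q_2\|&<\eta_2,\\
F_6^\top Q_3+Q_3F_6&=-\eta_3I, & 2\varrho_1\|Q_3\|&<\eta_3.
\end{aligned}\tag{19}$$
Then $e_u$, $\bar e_{0x}$, $e_x$ and $e$ decay along every solution. In particular, $x_{i,m}-x_{0,m}\to0$ for all $i$ and $m$.

**Proof:** The input observer is unchanged, so $e_u$ decays by (13)–(14). Redefine the residuals as
$$\nu_{0,m}=\dot{\hat x}_{0,m}-\hat x_{0,m+1}-\hat\psi_{0,m},\qquad \nu_m=\dot{\hat x}_m-\hat x_{m+1}-\hat\psi_m .$$
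By (18), they again satisfy (7), and $\nu_{0,1}=-c_1He_{0x,1}$. Subtracting (16) and using (17) gives
$$\dot{\bar e}_{0x}=F_4\bar e_{0x}+\phi_1+Ee_u,\qquad \dot e_x=F_2e_x+\phi_2,\qquad \dot e=F_6e+\phi_3+E(v+k_1e_{0x,1}),$$
where
$$\phi_1=(\hat\psi_{0,m}-\psi_{0,m})_{m=1}^l,\qquad \phi_2=(\hat\psi_m-\psi_m)_{m=2}^l,\qquad \phi_3=(\psi_m-\psi_{0,m})_{m=1}^l .$$
By Assumption 2, the block with index $m$ of each $\phi_j$ has norm at most $\rho_m$ times the norm of the corresponding error vector. Hence
$$\|\phi_1\|\le\varrho_1\|\bar e_{0x}\|,\qquad \|\phi_2\|\le\varrho_2\|e_x\|,\qquad \|\phi_3\|\le\varrho_1\|e\|.$$
Apply Lemma 2 to the three equations in order, using the three lines of (19). Each input is a linear combination of signals already shown to decay. •

**Remark 3.** In [1, Theorem 2], the places of $\varrho_1$ and $\varrho_2$ are taken by
$$\sum_{m=1}^l\max_{1\le j\le m}\rho_j\qquad\text{and}\qquad\sum_{m=2}^l\max_{2\le j\le m}\rho_j .$$
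These are at least $\varrho_1$ and $\varrho_2$, so the conditions there imply (19). The additional Hurwitz hypotheses made there are not needed. As in Remark 1, this proves that theorem as printed for $l=3$. For $l\ge4$, it proves the theorem for the error equations of [1], which the observers obey after the substitution of gains.

**Remark 4.** Directed graphs are left as future work in [1]. Because (14) does not depend on the choice of $W$, both theorems extend to them, and only (13) needs a replacement. Nothing above depends on this extension.

Suppose that every follower is reachable from the leader by a directed path. Then the eigenvalues of $H$ have positive real parts [14]. Since its off-diagonal entries are nonpositive, $H^{-1}$ is entrywise nonnegative [15, Ch. 6], and so $q=H^{-1}\mathbf 1$ has positive entries. We use the weighted maximum norm customary for such matrices:
$$M=\max_i\frac{|e_{u,i}|}{q_i},\qquad W=\tfrac12M^2 .$$

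Fix a time at which $W$ is differentiable and (6) holds, and let $i$ attain the maximum. The function $W-e_{u,i}^2/(2q_i^2)$ is nonnegative and vanishes at that time, so $\dot W=e_{u,i}\dot e_{u,i}/q_i^2$. By symmetry of signs, assume that $e_{u,i}=Mq_i$. The vector $Mq-e_u$ is nonnegative with $i$th entry zero, so $(H(Mq-e_u))_i\le0$. That is, $y_i\ge M$. Therefore
$$\dot W\le\frac M{q_i}(-y_i+w-d_i)\le-\frac{2W}{\max_jq_j}+\frac{g}{\min_jq_j},$$
which is also valid when $M=0$. By (14) and Lemma 1, $e_u$ decays. The remaining steps are unchanged, except that $H$ is triangularized instead of diagonalized and the $\lambda_i$ may be complex.

## 5 Numerical Study

The following example can be solved by hand. It shows that (15) cannot replace (8) for the observers as printed. Take $l=4$, $N=1$, $b_1=1$ and
$$c_2=c_3=c_4=r_2=r_3=r_4=2,\qquad (k_1,k_2,k_3,k_4)=(1,4,6,4).$$
With (15), the polynomials (10) and (11) both equal $s^3+2s^2+4s+4$, and (12) equals $(s+1)^4$. All are Hurwitz, so the hypotheses of [1, Theorem 1] hold. With the actual coefficients (8), however, (10) and (11) equal
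$$s^3+2s^2+4s+8=(s+2)(s^2+4).$$

Let the leader rest at the origin with $u_0=0$, and let all estimates of the leader be identically zero. The equation $\dot e_x=F_2e_x$ has the solution
$$e_x=\big(\cos2t,\ \ 2\cos2t-2\sin2t,\ \ -4\sin2t\big).$$
The tracking error then obeys
$$\Big(\frac d{dt}+1\Big)^4e_1=28\sin2t-16\cos2t,$$
so $e_1$ approaches a sinusoid of amplitude $4\sqrt{65}/25\approx1.29$. Neither $e_x$ nor $e$ tends to zero.

Taking $f_m=0$, $\rho_m=0$ and $c_1=1$, the same trajectory contradicts [1, Theorem 2] as printed. The substitution of Remark 1 changes $c_4$ and $r_4$ to $1$, after which Theorems 1 and 2 give convergence.

## 6 Conclusion

We proved convergence of the linear and nonlinear tracking controllers of [1], for a reachable leader whose input has a bounded derivative and under the gain conditions of Theorems 1 and 2. The adaptive observer enters only through (13) and (14), and the rest is a repeated use of the same scalar lemma. For order four and above, the gain conditions must be written with the products (8). Convergence rates when some initial gains lie below $w$, and boundedness of the adaptive gains on directed graphs, are not addressed here.
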